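# A Zero–One Law for Outer-synchronization of Recurrent Neural Networks with Finite-range Level-crossing Data-sampling and Common White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two copies of a recurrent neural network in which every neuron samples its own state on reaching a new level of a finite uniform grid. The neurons receive independent white noises, which are the same in both copies. For constant weights and decay rates, with arbitrary activations and bounded inputs, we prove a zero–one law. If part of the self-decay of every neuron acts on its true state, the copies converge together almost surely and exponentially. If the self-decay of some neuron acts only on its held sample, and the copies start apart at that neuron, they converge together with probability zero. In particular, the fully sampled push-based network fails to synchronize however contracting it is and however fine the grid. The positive half extends to bounded time-varying coefficients, and the negative half to Lipschitz coefficients with a nondegeneracy condition. For unsampled self-decay, dominant columns and a fine grid, we also obtain an explicit rate in the mean. Zeno behavior is excluded almost surely.

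## 1. Introduction

A recurrent network of the type studied by Hopfield (1984) can process a signal reproducibly only if it forgets its initial state. This property is called outer-synchronization, and it is closely related to contraction and to the echo state property. For continuous-time networks it is guaranteed by conditions in which the self-decay dominates the connection weights. See Liu, Lu and Chen (2011), Davydov, Proskurnikov and Bullo (2021), and Gokhale et al. (2026).

Lu, Zheng and Chen (2016) carried such conditions over to networks in which each neuron pushes samples of its state to its neighbours. They proposed structure-dependent and state-dependent sampling rules, and named stochastic disturbances as a further direction. However, their state-dependent triggers are evaluated on the *difference* of two trajectories, and both trajectories are sampled at the same instants. A network running alone has no second trajectory to consult. If it is triggered by its own state, different initial values produce different sampling times.

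The basic trigger of this kind is level-crossing sampling, also called send-on-delta or Lebesgue sampling (Åström and Bernhardsson, 2002; Miskowicz, 2006). It also underlies quantized-state integration (Kofman and Junco, 2001). Treating the sampling error as a bounded perturbation gives convergence up to an error of the order of the threshold. Exact convergence is usually obtained from vanishing thresholds (Mazo and Cao, 2012; Seyboth, Dimarogonas and Johansson, 2013), but under white noise these make the sampling rate diverge. Biemond et al. (2018) developed incremental stability for deterministic systems with mismatched jump times, and Cecconi et al. (2026) studied fading memory of sparsely triggered systems. We know of no result that decides exact outer-synchronization of noisy networks under a fixed threshold.

Moreover, common noise often helps synchronization, both in neurons (Mainen and Sejnowski, 1995) and in stochastic differential equations (Flandoli, Gess and Scheutzow, 2017; Koo, Lee and Shim, 2026). One might therefore expect a contracting network with a fine threshold to synchronize.

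This paper settles the question for finite uniform grids and white noise. With constant weights and decay rates, the answer depends only on whether the self-decay is sampled (Theorem 3).

The main result is the negative half, Theorem 1. Its mechanism is visible in a single neuron. The held values of two nearby copies differ only during the lag between their arrivals at a level. A short lag reduces their distance, and a long lag makes it overshoot. Brownian lags have a density with tail $\tau^{-3/2}$, and
$$\int_0^\infty \log|1-\tau|\,\tau^{-3/2}\,d\tau=0 .$$
On the logarithmic scale, the overshoot cancels the contraction. We show that no choice of weights can make this balance favourable, and we control the errors in this critical estimate.

Three ideas are borrowed. The integral above is classical in the theory of entire functions of order $1/2$. Following the logarithm of the distance across Brownian excursions is the method of Burdzy, Chen and Jones (2006) for reflected Brownian motions. The positive half, Theorem 2, uses the fact that decay between events can give local stability despite strong coupling, as in the pulse-coupled networks of Jahnke, Memmesheimer and Timme (2008).

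## 2. Preliminaries and problem formulation

We consider, for $i=1,\dots,n$,
$$du_i=\Big[-\gamma_i(t)\big(\theta_iu_i+(1-\theta_i)\hat u_i\big)+\sum_{j=1}^n a_{ij}(t)g_j(\hat u_j)+I_i(t)\Big]dt+\sigma_i\,dW_i. \tag{1}$$
Here $\hat u_i$ is the latest sample of $u_i$. The $W_i$ are independent standard Brownian motions with filtration $\mathcal F_t$, and $\sigma_i>0$. The functions $\gamma_i,a_{ij},I_i$ are deterministic, piecewise continuous and bounded, with $\inf_t\gamma_i>0$.

The constant $\theta_i\in[0,1]$ is the unsampled fraction of the self-decay. When all $\theta_i=0$, the drift is that of the push-based model of Lu, Zheng and Chen (2016). The activations $g_j$ are arbitrary unless we invoke the condition
$$0\le g_j(y)-g_j(y')\le G_j\,(y-y')\qquad (y>y'). \tag{2}$$

Fix a threshold $\delta>0$ and a positive integer multiple $R$ of $\delta$. The set of levels is $\mathcal Q=\{-R,-R+\delta,\dots,R\}$. Let $\bar u_i$ be the point of $[-R,R]$ nearest to $u_i$. An initial state consists of $u_i(0)\in\mathbb R$ and $\hat u_i(0)\in\mathcal Q$ with $|\bar u_i(0)-\hat u_i(0)|<\delta$. Starting from $t^i_0=0$, the sampling rule is
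$$t^i_{k+1}=\inf\{t>t^i_k:\ |\bar u_i(t)-\hat u_i(t^i_k)|=\delta\},\qquad \hat u_i(t^i_{k+1})=u_i(t^i_{k+1}), \tag{3}$$
and $\hat u_i$ is constant between samples. Thus a neuron samples whenever it reaches a new level, and $\hat u_i=\pm R$ when it is out of range. Section 5 shows, independently of the other sections, that solutions exist for all time.

Let $(v,\hat v)$ be a second solution with the same noise and its own sampling times. Put $w=u-v$ and $\hat w=\hat u-\hat v$.

**Definition 1.** System (1), (3) reaches *outer-synchronization* if $w(t)\to0$ almost surely for every pair of deterministic initial states.

Set $f_{ij}(t,q)=a_{ij}(t)g_j(q)-\mathbf 1_{\{i=j\}}(1-\theta_j)\gamma_j(t)q$. The noise cancels in the difference, and
$$\dot w_i=-\theta_i\gamma_i(t)w_i+\sum_j\big[f_{ij}(t,\hat u_j)-f_{ij}(t,\hat v_j)\big]. \tag{4}$$
We write $\Gamma=\max_i\sup_t\gamma_i(t)$ and
$$M=\max_i\sup_t\Big\{\gamma_i(t)R+\sum_j|a_{ij}(t)|\max_{\mathcal Q}|g_j|+|I_i(t)|\Big\}.$$
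The constant $M$ bounds $|\sum_jf_{ij}+I_i|$. It also bounds the whole drift of $u_i$ when $|u_i|\le R$.

The symbol $|\cdot|$ is the Euclidean norm, and $C$ denotes constants depending only on the system. The symbols $\mathbb P_S,\mathbb E_S$ denote conditioning on $\mathcal F_S$. We use Lévy's zero–one law and the conditional Borel–Cantelli lemma (Durrett, 2019).

**Definition 2.** Neuron $j$ is *matched* when $\hat u_j=\hat v_j$. The network is matched when all its neurons are.

An *episode* of neuron $j$ starts at a time $S$ at which the neuron ceases to be matched and $d=|w_j(S)|<\delta/4$. At that time one copy has just reached a level, and the other copy, the *lagger*, is at distance $d>0$ from it. We call $d$ the *gap*.

Let $r(t)$ be the distance of the lagger from that level, and let $S'$ be the exit time of $r$ from $(0,\delta/2)$. The episode is *long* if $r(S')=\delta/2$.

Suppose neuron $j$ is matched at some time and $|w_j|<\delta/4$ afterwards. Then each later mismatch starts with an episode. During the mismatch, the held values are adjacent levels and stay fixed, since the next sample by either copy restores the match. No such sample occurs in $(S,S')$. If the episode is not long, the match is restored at $S'$.

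**Lemma 1.** *Let an episode with gap $d$ start at a stopping time $S$. For $d<\ell\le\delta/2$, let $S_\ell$ be the exit time of $r$ from $(0,\ell)$. For every continuous $\phi\ge0$ on $[0,\ell]$,*
$$C^{-1}d/\ell\le \mathbb P_S\big(r(S_\ell)=\ell\big)\le Cd/\ell, \tag{5}$$
$$\mathbb E_S\!\int_S^{S_\ell}\!\phi(r)\,dt\le Cd\!\int_0^\ell\!\phi(y)\,dy,\qquad 
\mathbb E_S\!\int_S^{S_\ell}\!(t-S)\phi(r)\,dt\le Cd\!\int_0^\ell\! y\phi(y)\,dy. \tag{6}$$

**Proof.** The lagger is within range, so $dr=m\,dt\pm\sigma_j\,dW_j$ with $|m|\le M$. Put $\lambda=2M/\sigma_j^2$ and
$$U(r)=\frac{2}{\sigma_j^2}\int_0^r\!\int_y^\ell\phi(y')e^{\lambda(y'-y)}dy'\,dy\le C\int_0^\ell\min\{r,y\}\phi(y)\,dy .$$
Then $U'\ge0$ and $\frac12\sigma_j^2U''+MU'=-\phi$. By Itô's formula, at any time $t\in[S,S_\ell)$ the conditional expectation of $\int_t^{S_\ell}\phi(r)$ is at most $U(r(t))$. This gives the first bound in (6), and in particular $\mathbb E_S(S_\ell-S)\le Cd\ell$.

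By Fubini's theorem, the second expectation in (6) is at most $\mathbb E_S(S_\ell-S)\max U$, which gives the second bound. Finally, $e^{\lambda r}$ and $e^{-\lambda r}$ are submartingales, and optional stopping gives (5). ∎

**Lemma 2.** *Given $R'>0$ and $0<T_1\le T_2$, there is $p>0$ with the following property. For every finite stopping time $S$ and every $j$, there is an event of conditional probability at least $p$ on which $|v_j|>R'$ throughout $[S+T_1,S+T_2]$. This event is determined by $\mathcal F_S$ and the increments of $W_j$ on $[S,S+T_2]$.*

**Proof.** By symmetry assume $v_j(S)\ge0$. Take the event that $|W_j(S+t)-W_j(S)-\Lambda t|\le1$ on $[0,T_2]$, where $\sigma_j\Lambda>M$. Variation of constants and integration by parts give
$$v_j(S+t)\ge(\sigma_j\Lambda-M)T_1e^{-\Gamma T_2}-2\sigma_j,\qquad T_1\le t\le T_2 .$$
Now choose $\Lambda$ large. ∎

These events are conditionally independent for different $j$.

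## 3. Data-sampling with held self-decay

In this section, some $\theta_i$ vanish. Let $x$ be the vector of those $w_i$ with $\theta_i=0$. For $q,q'\in\mathcal Q$, put
$$b_j^{q,q'}(t)=\big(f_{ij}(t,q)-f_{ij}(t,q')\big)_{i:\,\theta_i=0},\qquad\text{so that}\qquad \dot x=\sum_jb_j^{\hat u_j,\hat v_j}(t).$$
We assume:

**(H)** Each $b_j^{q,q'}$ is Lipschitz on $[0,\infty)$, and either vanishes identically or has norm at least a constant $b_0>0$.

Condition (H) always holds when the $\gamma_i$ and $a_{ij}$ are constant. A mismatch or an episode is called *active* if its vector $b_j^{\hat u_j,\hat v_j}$ does not vanish identically.

### 3.1. A logarithmic potential

Let $H_r$ be the time a standard Brownian motion takes to reach $r\ge0$. Recall that $(H_r)$ is a Lévy process with $\mathbb Ee^{ikH_r}=e^{-(1-i)r\sqrt k}$ for $k\ge0$, and that $\mathbb E\log(1+H_r)<\infty$. Let $H^1,\dots,H^n$ be independent copies.

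For $0<\epsilon<1/2$, put $\varphi(x)=\frac12\log(|x|^2+\epsilon^2)$. Given vectors $\beta_j$, with $j$ in a subset of the neurons, define
$$\Phi(x,r)=\mathbb E\,\varphi\Big(x+\sum_jH^j_{r_j/\sigma_j}\,\beta_j\Big),\qquad r_j\ge0 .$$

**Lemma 3.** *Suppose $b_0\le|\beta_j|\le C$. Then $\Phi$ is smooth up to the boundary. For each $j$, with constants independent of $\epsilon$,*
$$\tfrac12\sigma_j^2\partial_{r_j}^2\Phi+\beta_j\cdot\nabla_x\Phi=0, \tag{7}$$
$$0\le\partial_{r_j}\Phi\le C\min\{\epsilon^{-1/2},r_j^{-1}\},\qquad|\nabla_x\Phi|\le C\min\{\epsilon^{-1},r_j^{-2}\}. \tag{8}$$

**Proof.** Conditioning on the other passage times reduces (7) and (8) to a single vector $\beta$. After rescaling $r$, we may take $\sigma_j=1$. Write $x=y\beta+x_\perp$ with $x_\perp\perp\beta$, and set
$$z=y+i\,\frac{\sqrt{|x_\perp|^2+\epsilon^2}}{|\beta|}.$$
Then $\operatorname{Im}z\ge\epsilon/|\beta|$ and $\varphi(x+\tau\beta)=\log|\beta|+\log|z+\tau|$. Frullani's integral gives
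$$\Phi=\log|\beta|+\operatorname{Re}\int_0^\infty\Big(e^{-k}-e^{ikz-(1-i)r\sqrt k}\Big)\frac{dk}{k}.$$
Since $\beta\cdot\nabla_x=\partial_y$ and $(1-i)^2=-2i$, differentiation proves (7). It also gives
$$\partial_r\Phi=\operatorname{Re}\int_0^\infty(1-i)k^{-1/2}e^{ikz-(1-i)r\sqrt k}\,dk=\sqrt{2\pi}\,\operatorname{Re}\,\mathbb E\,(z+H_r)^{-1/2}. \tag{9}$$
The point $z+H_r$ lies in the upper half-plane, so the right side is positive, whatever the direction of $\beta$.

Taking absolute values under the integrals yields
$$\partial_r\Phi\le\sqrt2\min\big\{\sqrt{\pi/\operatorname{Im}z},\,2/r\big\},\qquad 
|\nabla_x\Phi|\le|\beta|^{-1}\min\big\{1/\operatorname{Im}z,\,2/r^2\big\}.$$
This proves (8). Finally, $\operatorname{Re}z^{-1/2}$ is a bounded function of $x$ with bounded derivatives of all orders. Such functions lie in the domain of the generator of each process $H^j\beta_j$. Hence (9) also gives joint smoothness in all the $r_j$. ∎

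### 3.2. Failure of outer-synchronization

**Theorem 1.** *Suppose that some $\theta_i=0$ and that (H) holds. There is $c>0$, depending only on the system, such that the following holds whenever $x(0)\ne0$. Almost surely, either $\limsup_{t\to\infty}\|w(t)\|_\infty\ge c$, or $x(t)$ converges to a nonzero limit. In particular,*
$$\mathbb P\big(w(t)\to0\big)=0 .$$

**Proof.** Let $L$ be a common Lipschitz constant in (H). Choose $T>0$ with $16MT\le\delta$ and $2LT\le b_0$. Put
$$c=\min\{\delta/4,\ b_0T/(5\sqrt n)\},\qquad\mathcal E=\{\limsup\|w\|_\infty<c\}.$$
We must show that, almost surely on $\mathcal E$, $x$ converges to a nonzero limit.

By Lemma 2 and the conditional Borel–Cantelli lemma, there are almost surely infinitely many integer times at which all $|v_j|>R+\delta$. So, on $\mathcal E$, the network is matched at infinitely many integer times.

*Step 1. On $\mathcal E$, only finitely many active episodes are long, the gaps of the active episodes are summable, and $x$ converges.*

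Fix an integer $s$, and work on the event that the network is matched at $s$. Let $\Theta_s=\inf\{t\ge s:\|w(t)\|_\infty\ge c\}$. It suffices to prove the assertions on $\{\Theta_s=\infty\}$.

Suppose an active episode of neuron $j$, started after $s$, becomes long at a time $S'<\Theta_s$. Its lagger is then midway between two levels. With conditional probability at least a fixed $p>0$, both of the following occur:

- $\sigma_j|W_j(t)-W_j(S')|\le\delta/16$ on $[S',S'+2T]$;
- $|v_k|>R+\delta$ on $[S'+T,S'+2T]$ for all $k\ne j$.

Suppose they occur and $\Theta_s>S'+2T$. The lagger moves by at most $3\delta/16$, so neither copy of neuron $j$ samples. On $[S'+T,S'+2T]$, all other neurons are matched. Hence $x$ moves by at least $b_0T/2>2\sqrt n\,c$ on that interval, which is a contradiction.

Thus $\mathbb P_{S'}(\Theta_s<\infty)\ge p$. Sampling times do not accumulate, so Lévy's zero–one law shows that only finitely many active episodes are long on $\{\Theta_s=\infty\}$.

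Now consider the successive active episodes of a fixed neuron that start in $(s,\Theta_s)$. By (5), each is long with conditional probability at least $d/C$, and this is decided before the next one starts. The conditional Borel–Cantelli lemma gives $\sum d<\infty$ on $\{\Theta_s=\infty\}$.

Since $\mathbb E_S(S'-S)\le Cd$, we also get $\sum(S'-S)<\infty$. Each of the finitely many long active mismatches ends, because matched times recur. So the total time of active mismatch is finite, and $x$ converges.

*Step 2. Almost surely, $x(t)\ne0$ at every time $t$ at which the network is matched.*

Fix a rational $s\ge0$, and freeze all held values at time $s$. Given $\mathcal F_s$, different neurons then evolve independently, as Gaussian processes with nondegenerate marginals. Their first sampling times therefore have no finite atoms. Almost surely, the first sample after $s$ involves only one neuron, and it avoids any countable set of times determined by $\mathcal F_s$.

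Suppose the network is matched at $t$ and $x(t)=0$. Since $x(0)\ne0$, an active mismatch has occurred. Let $E\le t$ be the time at which the last one ends, so that $x(E)=0$.

Choose a rational $s<E$ such that $E$ is the first sampling time after $s$. Only one neuron samples at $E$, so exactly one active mismatch is present on $[s,E)$. If $b$ is its vector, then $E$ is a zero of
$$y\mapsto x(s)+\int_s^yb(t')\,dt' .$$
This function is determined by $\mathcal F_s$. Its zeros are isolated, because $b$ is continuous and never zero. So this situation has probability zero.

*Step 3. $\mathbb P(\mathcal E\cap\{x\to0\})=0$.*

Fix $\eta>0$ and an integer $k$. Let $s$ be the first integer time $\ge k$ at which the network is matched, and work on $\{s<\infty\}$. Let $\Theta$ be the first time $\ge s$ at which one of the following happens:

- $\|w\|_\infty\ge c$;
- an active episode started after $s$ becomes long;
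- an active episode starts and brings the sum of the active gaps since $s$ above $\eta$.

We may assume $\Theta>s$. For $s\le t<\Theta$, put $V(t)=\Phi(x(t),r(t))$, where $j$ ranges over the neurons with a running active episode. For such an episode, $r_j$ is the distance of its lagger, $b_j(t)$ is its vector, $S_j$ is its starting time, and $\beta_j=b_j(S_j)$. At $\Theta$, define $V$ by its left limit.

We have $V\le C$, uniformly in $\epsilon$. At the end of an episode $r_j=0$, so $V$ is continuous there. At the start of an episode $r_j$ jumps from $0$ to $d$, so $V$ does not decrease, by (8).

Between these times, Itô's formula, the independence of the $W_j$, and (7) give
$$dV=\sum_j\Big[m_j\,\partial_{r_j}\Phi+\big(b_j(t)-\beta_j\big)\cdot\nabla_x\Phi\Big]dt+\sum_j\pm\sigma_j\,\partial_{r_j}\Phi\,dW_j ,$$
where $|m_j|\le M$. The stochastic integrands are bounded. By (8), the $j$th drift term is at most
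$$C\min\{\epsilon^{-1/2},r_j^{-1}\}+C(t-S_j)\min\{\epsilon^{-1},r_j^{-2}\}$$
in absolute value. By (6), the integral of this bound over an episode with gap $d$ has conditional expectation at most $Cd\log(1/\epsilon)$. The gaps of the active episodes starting in $(s,\Theta)$ sum to at most $\eta$. Therefore, for every stopping time $\zeta\ge s$ and every $t\ge0$,
$$\mathbb E_s\,V\big(\zeta\wedge\Theta\wedge(s+t)\big)\ge\log|x(s)|-C\eta\log(1/\epsilon). \tag{10}$$

Take $\zeta$ to be the first matched integer time $\ge s$ with $|x|\le\epsilon$. If $\zeta<\Theta$, then $V(\zeta)\le\log(2\epsilon)$. Using $V\le C$ elsewhere and letting $t\to\infty$, we obtain
$$\mathbb P_s(\zeta<\Theta)\le\frac{C-\log|x(s)|+C\eta\log(1/\epsilon)}{\log(1/(2\epsilon))}.$$
By Step 2, $x(s)\ne0$. On $\mathcal E\cap\{x\to0\}$, the time $\zeta$ is finite for every $\epsilon$. Letting $\epsilon\to0$ gives
$$\mathbb P\big(\mathcal E\cap\{x\to0\}\cap\{\Theta=\infty\}\big)\le C\eta,$$
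with $C$ independent of $k$ and $\eta$.

By Step 1, almost surely on $\mathcal E$ we have $\Theta=\infty$ for all large $k$. Fatou's lemma gives $\mathbb P(\mathcal E\cap\{x\to0\})\le C\eta$. Since $\eta$ is arbitrary, the proof is complete. ∎

For the fully sampled model with a restoring drift outside the range, separations of a fixed size recur forever.

**Proposition 1.** *Let all $\theta_i=0$, let $\gamma_i,a_{ij}$ be Lipschitz, and let (2) hold. Suppose that, for some $\epsilon_0>0$ and all $i,t$,*
$$\gamma_i(t)-G_i\max\{a_{ii}(t),0\}\ge\epsilon_0, \tag{11}$$
$$\gamma_i(t)R\ge|I_i(t)|+\sum_j|a_{ij}(t)|\max_{\mathcal Q}|g_j| . \tag{12}$$
*Then there is $c>0$ such that $\limsup\|u(t)-v(t)\|_\infty\ge c$ almost surely, whenever $u(0)\neq v(0)$.*

**Proof.** For $q>q'$, the $j$th component of $b_j^{q,q'}$ is at most $-\epsilon_0\delta$. So (H) holds and every mismatch is active.

Each $u_i$ samples infinitely often. Indeed, its drift is bounded and the unit increments of $W_i$ are unbounded, so it cannot remain in a bounded interval. By (12), its drift is nonpositive while $\hat u_i=R$ and nonnegative while $\hat u_i=-R$. So it cannot hold an extreme level forever either.

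On the event $\mathcal E$ above, some $w_i$ has a nonzero limit. Every late sample of $u_i$ then starts or ends a mismatch. There are therefore infinitely many active episodes with gaps bounded away from zero. This contradicts Step 1, so $\mathbb P(\mathcal E)=0$. ∎

**Remark 1.** Each of the $l_1$, $l_2$ and $l_\infty$ dominance conditions of Lu, Zheng and Chen (2016) implies (11). Their theorems use common sampling times and are not contradicted. But for Lipschitz coefficients, none of those conditions yields outer-synchronization under rule (3) with common white noise.

**Remark 2.** By (4), $\dot w$ is bounded. Hence Theorem 1 gives $\int_0^\infty|w|^p\,dt=\infty$ almost surely for every $p>0$. In particular, mean-square exponential synchronization is impossible under its hypotheses.

## 4. Data-sampling with unsampled self-decay

In this section, all $\theta_i$ are positive. Neither (H) nor Lipschitz continuity in time is needed.

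### 4.1. Arbitrary connection weights

**Theorem 2.** *Suppose $\kappa=\min_i\theta_i\inf_t\gamma_i(t)>0$. Then, for every pair of initial states, almost surely*
$$\sup_{t\ge0}e^{\kappa t}\|w(t)\|_\infty<\infty\qquad\text{and}\qquad\int_0^\infty e^{\kappa t}\mathbf 1_{\{\hat u(t)\ne\hat v(t)\}}\,dt<\infty .$$
*In particular, system (1), (3) reaches outer-synchronization.*

**Proof.** Let $\mathcal G$ be the event in the statement. By (4),
$$\|w(t)\|_\infty\le e^{-\kappa(t-s)}\|w(s)\|_\infty+2M\int_s^te^{-\kappa(t-y)}\mathbf 1_{\{\hat u(y)\ne\hat v(y)\}}\,dy. \tag{13}$$

Suppose first that the network is matched at time $s$ and $\|w(s)\|_\infty\le\rho$, where $\rho<\delta/8$ is a small constant. Put $\rho(t)=\rho e^{-\kappa(t-s)}$. Let $\Theta$ be the first time $t\ge s$ with $\|w(t)\|_\infty\ge2\rho(t)$.

Consider an episode starting at $S\in(s,\Theta)$, and put $\tau_S=\rho(S)/(6M)$. For small $\rho$, we have $d<\sqrt{\tau_S}\le\delta/2$ and $e^{\kappa\tau_S}\le2$. Set $Z_S=1$ if $r$ reaches $\sqrt{\tau_S}$ before $0$. Otherwise set $Z_S=\min\{1,(S'-S)/\tau_S\}$. Lemma 1 with $\ell=\sqrt{\tau_S}$ gives
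$$\mathbb E_SZ_S\le Cd/\sqrt{\tau_S}\le C\sqrt{\rho(S)} .$$
The expected number of samples per unit time is bounded, by Theorem 5. Hence $\mathbb E_s\sum Z_S\le C\sqrt\rho$. Fix $\rho$ so that this is at most $1/2$.

With conditional probability at least $1/2$, we have $\sum Z_S<1$. On this event, none of these episodes is long, and each lasts for the time $Z_S\tau_S$. For finite $t\le\Theta$, (13) gives
$$\|w(t)\|_\infty\le\rho(t)\Big(1+\tfrac23\sum Z_S\Big)<2\rho(t).$$
So $\Theta=\infty$. Also $\sum e^{\kappa S}Z_S\tau_S<\infty$, and therefore $\mathcal G$ occurs.

Now take arbitrary initial states. By (13), $\|w(t)\|_\infty\le C_0:=2M/\kappa+1$ for all $t$ beyond a deterministic time. Choose $T\ge1$ with $C_0e^{-\kappa(T-1)}\le\rho$.

For every large $s$, Lemma 2 gives an event of conditional probability at least $p>0$ on which all $|v_j|>R+C_0$ throughout $[s+1,s+T]$. On this event the network is matched throughout that interval, and $\|w(s+T)\|_\infty\le\rho$. Thus $\mathbb P_s(\mathcal G)\ge p/2$ for all large $s$. Lévy's zero–one law gives $\mathbb P(\mathcal G)=1$. ∎

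Theorems 1 and 2 together give the classification.

**Theorem 3.** *Let the $\gamma_i$ and $a_{ij}$ be constant. System (1), (3) reaches outer-synchronization if and only if all $\theta_i>0$. If $u_i(0)\ne v_i(0)$ for some $i$ with $\theta_i=0$, then the two trajectories converge together with probability zero.*

### 4.2. A convergence rate via the $l_1$ norm

The proof of Theorem 2 waits for a rare event, so the transient may be very long. A dominance condition removes this defect. For $\xi_i>0$, write $\|y\|_{1,\xi}=\sum_i\xi_i|y_i|$.

**Theorem 4.** *Let all $\theta_i=1$ and let (2) hold. Suppose there are constants $\xi_j>0$, $\nu_j\ge0$ and $\mu>0$ such that, for all $j$ and $t$,*
$$G_j\sum_{i=1}^n\frac{\xi_i}{\xi_j}|a_{ij}(t)|\le\nu_j,\qquad\gamma_j(t)\ge\nu_j+\mu .$$
*Put $\sigma=\min_i\sigma_i$ and $\varrho=(2\Gamma M\delta+3\Gamma^2\delta^2)/\sigma^2$. If $4\varrho<\mu$, then*
$$\mathbb E\|w(t)\|_{1,\xi}\le\tfrac76\,e^{-(\mu-4\varrho)t}\big(\|w(0)\|_{1,\xi}+\|\hat w(0)\|_{1,\xi}\big).$$

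**Proof.** Put $h=\delta^2/\sigma^2$ and $\eta=M\delta/\sigma^2$, so that $\varrho=2\Gamma\eta+3\Gamma^2h$. We first treat one neuron $j$ and omit its index from the state variables. Let $e_u=\bar u-\hat u$, $e_v=\bar v-\hat v$ and $\bar w=\bar u-\bar v$. Define
$$Y=\frac{e_u^3-e_v^3+\delta^2\hat w}{3\sigma_j^2}.$$
This process is continuous at sampling times. Let $m_u,m_v$ be the drifts of $u,v$. Itô's formula gives
$$dY=\Big[\bar w-\hat w+\frac{e_u^2m_u-e_v^2m_v}{\sigma_j^2}\Big]dt+\frac{e_u^2-e_v^2}{\sigma_j}\,dW_j. \tag{14}$$
When the neuron is matched, $Yw\ge0$ and $|Y|\le h|w|$, and we put $\chi=\operatorname{sign}w$. Otherwise we put $\chi=\operatorname{sign}\hat w$. Define
$$\Xi=\chi Y+2h\max\{0,-\chi w\},$$
which equals $|Y|$ in the matched case.

We claim that
$$0\le\Xi\le h(2|w|+|\hat w|). \tag{15}$$
The upper bound holds because $|Y|\le h|\hat w|$ during a mismatch. For the lower bound, assume by symmetry that $\hat w>0$. Then $Y\ge0$ unless $\hat w=\delta$ and $e_u<0<e_v$. In that case
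$$3\sigma_j^2Y\ge\delta^2(\delta+e_u-e_v)=\delta^2\bar w\ge-\delta^2\max\{0,-w\},$$
which proves (15).

Next, $\Xi$ has no upward jumps. It can jump only at a sample that changes the sign of $\hat w$, counting zero as a sign. At such a sample, the neuron is matched just before or just after, or else both copies sample and $w=\hat w=\pm\delta$ afterwards. In each case $Yw\ge0$ and $|Y|\le h|w|$. The value of $\Xi$ is then at least $|Y|$ before the sample, and equal to $|Y|$ after it.

Between samples,
$$d\Xi\le\chi\,dY+2h|\dot w|\,dt .$$
During a mismatch this is immediate. In the matched case, apply the product rule to $\tanh(w/\epsilon)Y$, use $|Y|\le h|w|$, and let $\epsilon\to0$.

If $e_v\ne0$, then $v$ is within range and $|m_v|\le M$. The same holds for $u$. Since $m_u-m_v=\dot w$,
$$|e_u^2m_u-e_v^2m_v|\le M|e_u^2-e_v^2|+\delta^2|\dot w|\le M\delta(2|w|+|\hat w|)+\delta^2|\dot w| .$$
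Hence, by (14), up to a martingale with bounded integrand,
$$d\Xi\le\big[(1+2\eta)|w|-(1-\eta)|\hat w|+3h|\dot w|\big]dt. \tag{16}$$

Now restore the indices and set $V=\sum_j\xi_j\big(|w_j|+(\nu_j+2\varrho)\Xi_j\big)$. Note that $\nu_j+2\varrho\le\Gamma$. From (4),
$$\frac{d}{dt}\|w\|_{1,\xi}\le\sum_j\xi_j\big(-\gamma_j|w_j|+\nu_j|\hat w_j|\big),\qquad
\|\dot w\|_{1,\xi}\le\Gamma\big(\|w\|_{1,\xi}+\|\hat w\|_{1,\xi}\big).$$
Together with (16), this bounds the drift of $V$ by
$$-(\mu-3\varrho)\|w\|_{1,\xi}-\varrho\|\hat w\|_{1,\xi}.$$
By (15),
$$\|w\|_{1,\xi}\le V\le(1+2h\Gamma)\|w\|_{1,\xi}+h\Gamma\|\hat w\|_{1,\xi}.$$
Since $3h\Gamma^2\le\varrho$ and $\mu\le\Gamma$, the drift is at most $-(\mu-4\varrho)V$. So $e^{(\mu-4\varrho)t}V$ is a supermartingale. Finally, $h\Gamma\le1/12$, and the result follows. ∎

**Remark 3.** The bound has no explicit dependence on $n$. For a fixed range $R$, the rate tends to $\mu$ as $\delta\to0$. The hypothesis is stronger than the $l_1$ condition of Lu, Zheng and Chen (2016): it counts $|a_{jj}|$ instead of its positive part, and $\nu_j$ is constant in time.

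## 5. Exclusion of Zeno behavior

White noise can cross a cell arbitrarily quickly, so the inter-event times have no deterministic positive lower bound. The following statement takes its place.

**Theorem 5.** *For any $\theta_i\in[0,1]$, system (1), (3) has a unique solution on $[0,\infty)$. Almost surely it has finitely many samples in each bounded interval. The number $N_i(s,t)$ of samples of $u_i$ in $(s,t]$ satisfies*
$$\mathbb E_sN_i(s,t)\le1+\frac{\sigma_i^2+2M\delta}{\delta^2}\,(t-s).$$

**Proof.** Between samples, (1) is a linear equation and has a unique solution. On a bounded interval of existence, $u_i$ is pathwise bounded, so $u_i-\sigma_iW_i$ is Lipschitz. Thus $u_i$ is uniformly continuous there. Consecutive samples differ by $\delta$, so they cannot accumulate.

Let $e_i=\bar u_i-\hat u_i$. Between samples, $e_i^2$ is a $C^1$ function of $u_i$ with Lipschitz derivative. By Itô's formula its drift is at most $\sigma_i^2+2M\delta$, and its martingale part has a bounded integrand. It takes values in $[0,\delta^2]$ and drops by $\delta^2$ at each sample. Taking conditional expectations proves the bound. ∎

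## 6. Example

Consider a ring of $n\ge2$ neurons with $\gamma_i=\sigma_i=1$, $g_i=\tanh$ and $|I_i(t)|\le1/2$. Let $a_{ij}=1/2$ when $j=i+1 \pmod n$, and $a_{ij}=0$ otherwise. Take $\xi_i=1$.

Without sampling, the $l_1$ distance between two trajectories decays at least like $e^{-t/2}$. If all terms are sampled with a common period $\tau\le1$ and no range limit, this distance is multiplied by at most $1-\tau/2$ in each period.

Now use rule (3) with $R=2$.

- If all $\theta_i=0$, then (11) and (12) hold. For every grid, two trajectories with $u(0)\neq v(0)$ almost surely do not converge together.
- If all $\theta_i$ are positive, however small, the trajectories converge together almost surely. This remains true when the weight $1/2$ is replaced by any real number.
- If all $\theta_i=1$ and $\delta=1/100$, then $M\le3$, $\mu=1/2$ and $\varrho\le0.0603$. The mean $l_1$ distance decays at least like $e^{-t/4}$, for every $n$.

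## 7. Conclusions

We have classified almost sure outer-synchronization for networks with constant weights and decay rates, finite-range level-crossing sampling and common white noise. Dominance conditions on the weights are neither necessary nor sufficient. What decides the question is whether every neuron keeps an unsampled part of its self-decay. When the whole self-decay is unsampled and the grid is fine, column dominance gives an explicit rate.

Theorem 1 does not decide whether the distance can still tend to zero in probability, and it does not cover discontinuously switching weights. Infinite grids, time-dependent thresholds and coloured noise also remain open.
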